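# LOCAL VERSUS GLOBAL REPRESENTATIONS OF FULLY AMENABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full amenability requires a composite representation only near each point. We ask how much larger a representation must be if it is to serve at all points at once. A function on $\mathbb R^n$ that is locally the maximum of $k$ smooth functions is globally the maximum of $(n+1)k$ smooth functions. For $n\ge 12$ and $k\ge2$ we show that this bound is sharp up to a factor of order $\log k$, even when arbitrary piecewise linear-quadratic outer functions are admitted and their pieces are counted. A parallel result holds for constraint systems satisfying the Mangasarian–Fromovitz condition. The examples have $\mathcal C^\infty$ local data. When the local functions in the maximum are analytic, $k+n$ smooth functions suffice.

**Keywords.** Amenable sets and functions, composite optimization, piecewise smooth functions, constraint qualifications, lower bounds.

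## 1. Introduction.

Poliquin and Rockafellar [1] call a function $f$ on $\mathbb R^n$ *fully amenable* at $\bar x$ if near $\bar x$ it has the form $g\circ F$, where $F$ is $\mathcal C^2$, $g$ is convex and piecewise linear-quadratic, and a constraint qualification holds. The qualification is automatic when $g$ is finite. Two basic examples are maxima of finitely many $\mathcal C^2$ functions and indicators of sets given by $\mathcal C^2$ constraints satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ).

The definition is modeled on that of a manifold: the pair $(g,F)$ may change from point to point. The same is true in Rockafellar and Wets [2], in the second-order theory of Mohammadi, Mordukhovich and Sarabi [3], and in the geometric work of Lewis, Nicolae and Tian [4]. An optimization model, however, is specified by one pair $(g,F)$. Can local representations be replaced by a single one, and at what cost?

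For finite functions on compact sets a single representation always exists (Theorem 2.2). This parallels the theorem of Hartman [5] on differences of convex functions. Our main concern is size, and the results are as follows.

**Upper bounds:** If $f:\mathbb R^n\to\mathbb R$ is locally the maximum of $k$ functions of class $\mathcal C^\infty$, then it is globally the maximum of $(n+1)k$ such functions. If the local functions are analytic, $k+n$ functions of class $\mathcal C^\infty$ suffice.

**Lower bound:** For $n\ge12$ and $k\ge2$ there is a function $f$ on $\mathbb R^n$, locally the maximum of $k$ functions of class $\mathcal C^\infty$, such that in every representation $f=g\circ F$ on the unit ball with $F$ of class $\mathcal C^1$ and $g$ piecewise linear-quadratic, $g$ has at least $nk/(45\log_2k)$ pieces.

For $k=n$, the worst case is thus at least of order $n^2/\log n$, against at most $2n$ for analytic data.

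We know of no earlier bound for this problem. The theory of piecewise smooth functions, cf. Scholtes [6], works with local representations. Bröcker [7] and Scheiderer [8] bound the number of polynomial inequalities needed for a basic semialgebraic set, but impose no constraint qualification. The closest method is that of Schwarz [9], applied to algorithms by Smale [10], which uses cup products to count the local sections needed for a covering space. A nonzero cup product cannot be longer than the dimension, so one application of that method gives a bound of order at most $n$. Our construction makes the same dimensions count about $k/\log k$ times.

## 2. Global Representations

**Definition 2.1.** *A piecewise linear-quadratic function has $N$ pieces if its effective domain is a union of $N$ polyhedral sets, on each of which it agrees with a polynomial of degree at most two.*

For instance, $\max\{w_1,\dots,w_k\}$ has $k$ pieces. We first settle existence.

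**Theorem 2.2.** *Let $f$ be finite near a compact set $K$ and fully amenable at each point of $K$. Then $f=g\circ F$ on a neighborhood of $K$, with $F$ of class $\mathcal C^2$ and $g$ finite, convex and piecewise linear-quadratic.*

**Proof.** Cover $K$ by finitely many open sets $V_\alpha$ on which $f=g_\alpha\circ F_\alpha$, with $F_\alpha(V_\alpha)$ inside a polytope $P_\alpha\subset\operatorname{dom}g_\alpha$. On the polytope $\{(s,w)\mid 0\le s\le1,\ w\in sP_\alpha\}$, the function $\gamma(s,w)=sg_\alpha(w/s)$, with $\gamma(0,0)=0$, is convex and has a Lipschitz constant $L_\alpha$. At the midpoint of two points, $s\gamma$ is at most
$$\tfrac12(s_1\gamma_1+s_2\gamma_2)-\tfrac14(s_1-s_2)(\gamma_1-\gamma_2).$$
Hence $s\gamma+L_\alpha|(s,w)|^2$ is convex on this polytope. It is also piecewise linear-quadratic.

Infimal convolution with a large multiple of the $\ell^1$ norm extends it to a finite convex function $G_\alpha$. The extension is piecewise linear-quadratic, since that class is closed under addition and conjugation [2]. Choose smooth $\chi_\alpha:\mathbb R^n\to[0,1]$, compactly supported in $V_\alpha$, with $\sum\chi_\alpha^2=1$ near $K$. Then near $K$
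$$f=\sum_\alpha G_\alpha(\chi_\alpha,\chi_\alpha F_\alpha)-\sum_\alpha L_\alpha\chi_\alpha^2(1+|F_\alpha|^2),$$
which has the required form. $\square$

For maxima and inequality systems, the usual covering argument of dimension theory controls the size.

**Proposition 2.3.** *Let $1\le r\le\infty$. If $f:\mathbb R^n\to\mathbb R$ is locally the maximum of $k$ functions of class $\mathcal C^r$, it is globally the maximum of $(n+1)k$ such functions. If a closed set $C\subset\mathbb R^n$ is locally given by $k$ inequalities of class $\mathcal C^r$ satisfying MFCQ, it is globally given by $(n+1)k$ such inequalities satisfying MFCQ.*

**Proof.** Take a locally finite open cover $\{V_\alpha\}$ of $\mathbb R^n$ that carries local data $f_{\alpha,1},\dots,f_{\alpha,k}$ and splits into $n+1$ families of disjoint sets. The open vertex stars in the barycentric subdivision of a fine triangulation will do. Choose smooth $\psi_\alpha:\mathbb R^n\to[0,1]$, supported in $V_\alpha$, such that the sets $\{\psi_\alpha=1\}$ cover $\mathbb R^n$. For each family and each $j$, form
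$$\sum_\alpha\psi_\alpha f_{\alpha,j}+\Big(1-\sum_\alpha\psi_\alpha\Big)f_0,$$
summing over that family.

In the first case let $f_0$ be a smooth minorant of $f$. The maximum of the new functions is then $f$.

In the second case let $f_0=-1$. The new inequalities describe $C$. Each active gradient at $x\in C$ is an active gradient of a local system, hence a nonzero element of the normal cone $N(x|C)$. That cone is pointed by the local MFCQ, so the new system satisfies MFCQ. $\square$

Unique continuation gives a much smaller count.

**Proposition 2.4.** *If $f:\mathbb R^n\to\mathbb R$ is locally the maximum of $k$ real-analytic functions, it is globally the maximum of $N=k+n$ functions of class $\mathcal C^\infty$.*

**Proof.** Triangulate $\mathbb R^n$ so finely that each open vertex star lies in the domain of a local representation. For a simplex $\sigma$, let $S(\sigma)$ consist of the analytic functions on its open star that agree with $f$ on some nonempty open set. By unique continuation, $|S(\sigma)|\le k$ and $f=\max S(\sigma)$ on the star. When $\sigma$ is a face of $\tau$, continuation gives an injection $S(\tau)\to S(\sigma)$.

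Let $H(S)$ be the space of families $(p^\varphi)_{\varphi\in S}$ of probability vectors in $\mathbb R^N$ with disjoint supports. Babson and Kozlov [11] proved that $H(S)$ is homotopy equivalent to a wedge of spheres of dimension $N-|S|$. Thus it is $(n-1)$-connected when $|S|\le k$. Induction over skeleta gives continuous maps $p_\sigma:\sigma\to H(S(\sigma))$ that agree on faces under the injections above.

For an $n$-simplex $\tau$ and $\varphi\in S(\tau)$, put
$$B(\tau,\varphi,j)=\{x\in\tau\mid p_\tau^\varphi(x)_j\ge1/N\}.$$
Fix $j$. If several of these closed sets contain $x$, their functions $\varphi$ have the same continuation near $x$, because the supports are disjoint. That continuation is a minorant of $f$. A partition of unity therefore yields a smooth $F_j\le f$ that equals $\varphi$ on every $B(\tau,\varphi,j)$. For fixed $\tau$ and $\varphi$ these sets cover $\tau$ as $j$ varies, so $f=\max_jF_j$. $\square$

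## 3. Lower Bounds

Let $B$ be the open unit ball of $\mathbb R^n$.

**Theorem 3.1** (cost of a single representation). *Let $n\ge12$ and $k\ge2$. There is a function $f:\mathbb R^n\to\mathbb R$, compactly supported in $B$ and locally the maximum of $k$ functions of class $\mathcal C^\infty$, with the following property. If $F_1,\dots,F_N$ are $\mathcal C^1$ functions on $B$ and $f$ agrees at each point of $B$ with one of them, then*
$$N\ge \frac{nk}{45\log_2k}.\tag{3.1}$$
*In particular, (3.1) holds whenever $f=g\circ F$ on $B$, with $F$ of class $\mathcal C^1$ and $g$ piecewise linear-quadratic with $N$ pieces.*

The function will come from a finite-valued mapping $E$ whose graph cannot be covered by few continuous maps. We begin with a double cover, which forces on the order of $n$ maps to be in use at one point. We then let small copies of the previous stage accumulate on each of two separate values. This doubles the number of maps in use at some point. The work lies in keeping the dimension fixed while the local count little more than doubles.

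Fix an integer $J\ge1$ and put $d=2J+1$. Let $\mathbb P$ be the space of lines through the origin in $\mathbb R^{d+1}$. Cohomology is taken modulo $2$, and $a$ is the generator of $H^1(\mathbb P)$, so that $a^d\neq0$. Besides the Künneth formula we use four standard facts, cf. Hatcher [12] and Rourke and Sanderson [13].

**(T1)** If a space is the union of two open sets, and a class vanishes on each, then the product of the two classes vanishes on the whole space.

**(T2)** Let $\lambda:Z\to\mathbb P$ be continuous. If there is a continuous map from $\{(z,\xi)\mid \xi\in\lambda(z),\,|\xi|=1\}$ to $\mathbb R^j\setminus\{0\}$ that is odd in $\xi$, then $\lambda^*a^j=0$.

**(T3)** A class of degree $j$ that is nonzero on an open subset $U$ of a finite simplicial complex is nonzero on some $j$-dimensional subcomplex, contained in $U$, of an iterated barycentric subdivision.

**(T4)** A continuous map from a finite complex of dimension at most $d$ into $\mathbb R^{2d+1}$ can be uniformly approximated by piecewise linear embeddings that miss a given finite complex of dimension at most $d$.

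The first lemma will restore the cohomological degree that is spent at each stage. In it we identify $\mathbb R^{d+1}=\mathbb C^{J+1}$ with the complex polynomials $P$ of degree at most $J$, and write $[P]$ for the real line through $P$.

**Lemma 3.2** (doubling). *Let $Y$ be a finite complex and $\lambda:Y\to\mathbb P$ a continuous map with $\lambda^*a^J\ne0$. Let $\ell_1,\dots,\ell_M$ be linear functionals on $\mathbb R^{d+1}$. There is a compact set $Z\subset Y\times\mathbb P$ such that:*

*(a) if $(y,[P])\in Z$ and $\ell_c$ does not vanish on $\lambda(y)$, then $P(c)\ne0$;*

*(b) the class $a^d$, pulled back from the second factor, is nonzero on every open neighborhood of $Z$.*

**Proof.** A nonzero $P$ has $J$ roots $\zeta_1,\dots,\zeta_J$ on the Riemann sphere, where $\infty$ is counted $J-\deg P$ times. The monic real polynomial
$$Q_P(t)=\prod_{i=1}^J\big(t-\min\{|\zeta_i|,M\}\big)$$
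depends continuously on $[P]$. For $\xi\in\mathbb R^{d+1}$, let $s_\xi$ be the real polynomial of degree less than $M$ with $s_\xi(c)=\ell_c(\xi)$ for $c=1,\dots,M$. The remainder $R(\xi,[P])\in\mathbb R^J$ of $s_\xi$ modulo $Q_P$ is jointly continuous, and it is linear in $\xi$. Let $Z$ consist of the pairs $(y,[P])$ for which $R(\cdot,[P])$ vanishes on $\lambda(y)$.

Suppose $(y,[P])\in Z$ and $P(c)=0$. Then $Q_P(c)=0$, so $\ell_c(\xi)=s_\xi(c)=0$ for $\xi\in\lambda(y)$. This proves (a).

By (T2), $\lambda^*a^J$ vanishes on the complement of $Z$. If (b) failed, (T1) would give $\lambda^*a^J\times a^d=0$ on $Y\times\mathbb P$, contrary to the Künneth formula. $\square$

We next introduce a device for tracking the local count. For a linear map $\Lambda:\mathbb R^{d+1}\to\mathbb R[t]$ and a line $l\in\mathbb P$, let $\operatorname{ord}\Lambda l$ be the order of vanishing of $\Lambda\xi$ at $t=0$, where $0\ne\xi\in l$. The zero polynomial has order $\infty$. This order is upper semicontinuous in $l$.

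**Definition 3.3.** *A carrier is a pair $(Y,\lambda)$, where $Y\subset\mathbb R^{2d+1}$ is a finite complex of dimension $d$ and $\lambda:Y\to\mathbb P$ is continuous with $\lambda^*a^d\ne0$. A budget for it is a triple $T=(A,\Lambda,\mu)$, with $A\subset\mathbb R^{2d+1}$ closed, $\Lambda$ as above, and $\mu$ a positive bounded $\mathcal C^\infty$ function on $\mathbb R^{2d+1}$, such that*
$$\operatorname{ord}\Lambda\lambda(y)<\mu(y)\quad\text{for all }y\in A\cap Y.$$

Equivalently, the graph of $\lambda$ lies in the *open* set
$$O(T)=\{(x,l)\in\mathbb R^{2d+1}\times\mathbb P\mid x\notin A\ \text{ or }\ \operatorname{ord}\Lambda l<\mu(x)\}.$$

**Lemma 3.4** (splitting). *For every budget $(A,\Lambda,\mu)$ there are budgets $(A,\Lambda^0,\mu^0)$ and $(A,\Lambda^1,\mu^1)$, for the same carrier, with $\mu^0+\mu^1=\mu$.*

**Proof.** Take $\Lambda^0=\Lambda$ and $(\Lambda^1\xi)(t)=(\Lambda\xi)(t+\varepsilon)$. We claim that for small $\varepsilon>0$
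$$\operatorname{ord}\Lambda^0\lambda(y)+\operatorname{ord}\Lambda^1\lambda(y)<\mu(y)\quad\text{on }A\cap Y.\tag{3.2}$$
Otherwise (3.2) fails along sequences $\varepsilon_\nu\searrow0$ and $y_\nu\to y\in A\cap Y$. We may take unit vectors $\xi_\nu\in\lambda(y_\nu)$ converging to some $\xi\in\lambda(y)$. Let $r=\operatorname{ord}\Lambda\lambda(y)$, so that $r<\mu(y)$. For large $\nu$, the polynomial $\Lambda\xi_\nu$ has at least $r+1$ zeros in $\{0,\varepsilon_\nu\}$, counted with multiplicity. By Rolle's theorem its $r$th derivative vanishes somewhere in $[0,\varepsilon_\nu]$. In the limit $(\Lambda\xi)^{(r)}(0)=0$, which contradicts the definition of $r$.

We now need a smooth $\mu^0$ with $0<\mu^0<\mu$ everywhere and
$$\operatorname{ord}\Lambda^0\lambda<\mu^0<\mu-\operatorname{ord}\Lambda^1\lambda\quad\text{on }A\cap Y.$$
Near a point of $A\cap Y$ a constant works, by (3.2) and semicontinuity. Off $A\cap Y$ the function $\mu/2$ works. Combine these by a partition of unity and set $\mu^1=\mu-\mu^0$. $\square$

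All mappings $E:\mathbb R^{2d+1}\rightrightarrows\mathbb R^{d+1}$ below have nonempty finite values. Put
$$\hat E(x)=\{(v,|v|^2)\mid v\in E(x)\}\subset\mathbb R^{d+2}.$$
Every point of $\hat E(x)$ is a vertex of its convex hull.

For a set $A$ and a real function $b$, an *enumeration of $E$ on $A$ of length $b$* is a sequence of $\mathcal C^\infty$ maps $w_1,w_2,\ldots:\mathbb R^{2d+1}\to\mathbb R^{d+2}$ such that
$$w_i(x)\in\operatorname{co}\hat E(x)\ \text{ for all }i,x,\qquad \hat E(x)\subset\{w_i(x)\mid i\le b(x)\}\ \text{ for }x\in A.$$
If $c$ is a smooth map, an enumeration of $E$ gives one of $\varepsilon E+c$, of the same length, through the affine transformations
$$(v,s)\mapsto\big(\varepsilon v+c(x),\ \varepsilon^2s+2\varepsilon\langle c(x),v\rangle+|c(x)|^2\big).\tag{3.3}$$

**Lemma 3.5** (merging). *Suppose $E^0$ and $E^1$ have enumerations on $A$ whose lengths $b^0,b^1$ are positive, bounded and $\mathcal C^\infty$. Then $E^0\cup E^1$ has one of length $b^0+b^1+1$.*

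**Proof.** Fix an integer $L\ge\sup b^1$. The closed intervals
$$I_0=(-\infty,0],\qquad I_j=[\,j+j/L-1,\ j+j/L\,]\quad(1\le j\le L)$$
are disjoint. Take a smooth partition of unity $\chi_0,\dots,\chi_L$ on $\mathbb R$ with $\chi_j=1$ on $I_j$. From the given enumerations $(w_i^0)$ and $(w_j^1)$, form
$$w_i(x)=\chi_0(i-b^0(x))\,w_i^0(x)+\sum_{j=1}^L\chi_j(i-b^0(x))\,w_j^1(x).$$
These maps are smooth and take values in the required convex hull. If $i\le b^0(x)$, then $w_i(x)=w^0_i(x)$. If $j\le b^1(x)$, the interval $b^0(x)+I_j$ contains a positive integer $i\le b^0(x)+b^1(x)+1$, and for it $w_i(x)=w^1_j(x)$. $\square$

Say that maps $u_1,\dots,u_N$ *cover* $E$ on $\Omega$ if $E(x)\subset\{u_1(x),\dots,u_N(x)\}$ for every $x\in\Omega$. Define
$$N_h=2^h(d+1),\qquad b_h(\mu)=2^h(2h+3+2\mu)-1,$$
and observe that
$$b_h(2\mu^0+1)+b_h(2\mu^1+1)+1=b_{h+1}(\mu^0+\mu^1).\tag{3.4}$$
The next proposition is the heart of the proof. Its point is that $N_h$ grows with $d$ while $b_h$ does not.

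**Proposition 3.6.** *Let $h\ge0$. Given a carrier $(Y,\lambda)$, an open set $\Omega\supset Y$ and finitely many budgets, there is a mapping $E$ such that:*

*(a) $E(x)=\{0\}$ outside a compact subset of $\Omega$;*

*(b) for each given budget $(A,\Lambda,\mu)$, $E$ has an enumeration on $A$ of length $b_h(\mu)$;*

*(c) if finitely many continuous maps $u_i:\Omega\to\mathbb R^{d+1}$ cover $E$ on $\Omega$, then at some $y\in Y$ at least $N_h$ indices satisfy $|u_i(y)|<2$.*

**Proof.** We argue by induction on $h$.

*The case $h=0$.* Extend $\lambda$ to a neighborhood of $Y$ and approximate it smoothly. A close approximation preserves the homotopy class on $Y$. We may therefore assume that $\lambda$ is smooth on an open set $\Omega'$ with $Y\subset\Omega'\subset\Omega$, and that its graph lies in every $O(T)$. Choose a smooth $\beta$, compactly supported in $\Omega'$, with $\beta=1$ on $Y$. Let
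$$E(x)=\{\beta(x)\xi\mid\xi\in\lambda(x),\ |\xi|=1\}\quad\text{on }\Omega',$$
and $E(x)=\{0\}$ elsewhere. Then (a) holds.

For a budget, write $(\Lambda\xi)(t)=\sum_{i\ge0}\ell_i(\xi)t^i$. By compactness there is $\eta>0$ such that, for every $x\in A\cap\operatorname{supp}\beta$ and unit $\xi\in\lambda(x)$, some $i<\mu(x)$ has $|\ell_i(\xi)|\ge\eta$. Take an odd smooth $\kappa:\mathbb R\to[-1,1]$ equal to $1$ on $[\eta,\infty)$. Let $w_{2i+1}$ and $w_{2i+2}$ be the two maps
$$x\mapsto\big(\pm\beta(x)\kappa(\ell_i(\xi))\,\xi,\ \beta(x)^2\big),$$
extended by zero. They do not depend on the sign of $\xi$, so they are well defined and smooth. They form an enumeration on $A$ of length $2\mu+2=b_0(\mu)$.

Suppose (c) fails. For $y\in Y$ and unit $\xi\in\lambda(y)$, put
$$s_i(y,\xi)=\max\{2-|u_i(y)|,0\}\,\langle u_i(y),\xi\rangle .$$
At least one and at most $d$ of these numbers are nonzero. By the Vandermonde determinant, the vector $\big(\sum_i i^js_i\big)_{j=0}^{d-1}$ is nonzero. It is odd in $\xi$, so (T2) gives $\lambda^*a^d=0$, a contradiction.

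*The step from $h$ to $h+1$.* Choose a smooth $\beta$, compactly supported in $\Omega$, that equals $1$ on an open set $\Omega'\supset Y$. Split every given budget by Lemma 3.4. Steps 1–3 are carried out separately for $\iota=0$ and $\iota=1$, and produce a mapping $E^\iota$.

*Step 1: new budgets.* List as $\ell_1,\dots,\ell_M$ the coefficient functionals of all the maps $\Lambda^\iota$. For each budget, write $(\Lambda^\iota\xi)(t)=\sum_i\ell_{c(i)}(\xi)t^i$, and define $T'=(A,\Lambda',2\mu^\iota+1)$ by
$$(\Lambda'P)(t)=\sum_i\Big(\operatorname{Re}P(c(i))\,t^{2i}+\operatorname{Im}P(c(i))\,t^{2i+1}\Big).$$
If $y\in A\cap Y$ and the pair $(y,[P])$ has the property in Lemma 3.2(a), then
$$\operatorname{ord}\Lambda'[P]\le2\operatorname{ord}\Lambda^\iota\lambda(y)+1<2\mu^\iota(y)+1.\tag{3.5}$$
Let $O$ be the intersection of the finitely many open sets $O(T')$.

*Step 2: new carriers.* Consider the subcomplexes of iterated barycentric subdivisions of $Y$ on which $\lambda^*a^J\ne0$. They form a countable family containing $Y$. List them as $Y_1,Y_2,\ldots$, with each occurring infinitely often.

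By (3.5), the set that Lemma 3.2 provides for $Y_\nu$ lies in $O$. By Lemma 3.2(b) and (T3), there are a finite $d$-dimensional complex $X_\nu$ and a continuous map
$$(\pi_\nu,\lambda_\nu):X_\nu\to(Y_\nu\times\mathbb P)\cap O,\qquad\lambda_\nu^*a^d\ne0 .$$
Use (T4) to replace $\pi_\nu$ by a nearby embedding that misses $Y$, and identify $X_\nu$ with its image. Since $O$ is open, a close enough approximation makes $(X_\nu,\lambda_\nu)$ a carrier for which every $T'$ is a budget. We also require that $X_\nu$ lie in $\Omega'$, within distance $1/\nu$ of $Y_\nu$.

Making these choices successively, we can enclose the $X_\nu$ in open sets $\Omega_\nu$ with disjoint compact closures in $\Omega'\setminus Y$. Indeed, the closures already chosen are at positive distance from $Y$, and the next complex can be placed closer to $Y$ than that.

*Step 3: accumulation.* Apply the induction hypothesis to $(X_\nu,\lambda_\nu)$, $\Omega_\nu$ and the budgets $T'$, obtaining $E_\nu$. For numbers $0<\varepsilon_\nu\le1/\nu$, put
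$$E^\iota(x)=\varepsilon_\nu E_\nu(x)\ \text{ on }\Omega_\nu,\qquad E^\iota(x)=\{0\}\ \text{ elsewhere}.$$
For each budget $T'$, let $(w_{i,\nu})_i$ be the enumeration of $\varepsilon_\nu E_\nu$ given by (3.3). Its terms have compact support in $\Omega_\nu$. Choose $\varepsilon_\nu$ so small that, for all the budgets and all $i\le\nu$, the derivatives of $w_{i,\nu}$ of orders $0,\dots,\nu$ are bounded by $2^{-\nu}$. Then the maps $w_i=\sum_\nu w_{i,\nu}$ are $\mathcal C^\infty$. They enumerate $E^\iota$ on $A$ with length $b_h(2\mu^\iota+1)$.

*Step 4: the union.* Fix a unit vector $e\in\mathbb R^{d+1}$ and let
$$E=E^0\cup(E^1+\beta e).$$
Property (a) is clear. Property (b) follows from (3.3), Lemma 3.5 and (3.4).

To prove (c), let the maps $u_i$ cover $E$ on $\Omega$. The sets
$$U^\iota=\{y\in Y\mid u_i(y)=\iota e\text{ for fewer than }N_h\text{ indices }i\},\qquad\iota=0,1,$$
are open in $Y$. We claim that $\lambda^*a^J$ vanishes on each of them.

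If not, (T3) gives a complex $Y'\subset U^\iota$ that equals $Y_\nu$ for infinitely many $\nu$. For these $\nu$, the maps $(u_i-\iota e)/\varepsilon_\nu$ cover $E_\nu$ on $\Omega_\nu$. Hence at some $x_\nu\in X_\nu$, at least $N_h$ indices satisfy $|u_i(x_\nu)-\iota e|<2\varepsilon_\nu$. Along a subsequence these indices are the same and $x_\nu\to y\in Y'$. Then $u_i(y)=\iota e$ for at least $N_h$ indices, contradicting $y\in U^\iota$. This proves the claim.

Since $\lambda^*a^{2J}\ne0$ on $Y$, (T1) shows that some $y\in Y$ lies outside $U^0\cup U^1$. At that point at least $N_h$ of the maps take the value $0$, and at least $N_h$ others take the value $e$. As $2N_h=N_{h+1}$, (c) follows. $\square$

**Proof of Theorem 3.1.** Take $J=\lfloor n/6\rfloor-1$, so that $(2d+1)+(d+2)\le n$. Let $h\ge0$ be the largest integer with $2^h(2h+3)\le k+1$.

Embed $\mathbb P$ as a complex $Y$ in the ball $\Omega=\{x\in\mathbb R^{2d+1}\mid |x|<1/2\}$, and let $\lambda$ be the inverse of the embedding. Choose closed sets $A_1,\dots,A_{d+1}$ whose interiors cover $\mathbb R^{2d+1}$, such that the coordinate $\xi_j$ does not vanish on $\lambda(y)$ when $y\in A_j\cap Y$. Let $\Lambda_j\xi$ be the constant polynomial $\xi_j$, and let $\mu\equiv2^{-h-2}$. The triples $(A_j,\Lambda_j,\mu)$ are budgets, and $b_h(\mu)<k+1$. Let $E$ be the mapping that Proposition 3.6 provides.

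Write points of $\mathbb R^n$ as $(x,z)$ with $x\in\mathbb R^{2d+1}$, padding the vectors of $\hat E(x)$ with zeros if necessary. Choose a smooth $\psi\ge0$, compactly supported in $B$, with $\psi=1$ on $\frac34B$. Define
$$f(x,z)=\psi(x,z)\max_{w\in\hat E(x)}\langle w,z\rangle .$$
For $x\in A_j$, the corresponding enumeration gives
$$f(x,z)=\max_{i\le k}\ \psi(x,z)\langle w_i(x),z\rangle.$$
Thus $f$ is locally the maximum of $k$ functions of class $\mathcal C^\infty$.

Let $F_1,\dots,F_N$ be as in the theorem. Fix $x\in\Omega$ and $w\in\hat E(x)$. Since $w$ is a vertex, $f(x,z)=\langle w,z\rangle$ for all small $z$ in some nonempty open cone. The finitely many relatively closed sets $\{f=F_i\}$ cover $B$. Hence, arbitrarily near the origin, this cone contains an open set on which $f(x,\cdot)$ agrees with some $F_i(x,\cdot)$. There $\nabla_zF_i=w$. Passing to the limit, we get $\nabla_zF_i(x,0)=w$ for some $i$.

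The first $d+1$ components of the maps $\nabla_zF_i(\cdot,0)$ therefore cover $E$ on $\Omega$. Proposition 3.6(c) gives
$$N\ge N_h=2^{h+1}\lfloor n/6\rfloor .$$
By the maximality of $h$, we have $2^{h+1}>k/(2h+5)$. Also $3\cdot2^h\le k+1\le3k/2$, so $2h+5\le2\log_2k+3\le5\log_2k$. Finally $\lfloor n/6\rfloor\ge n/9$ for $n\ge12$. Together these give (3.1).

For the last assertion of the theorem, take $F_i=q_i\circ F$, where $q_1,\dots,q_N$ are the polynomials defining $g$. $\square$

The same obstruction appears for feasible sets.

**Corollary 3.7.** *For $n\ge12$ and $k\ge2$ there is a compact set $C\subset\mathbb R^{n+1}$, locally given by $k$ inequalities of class $\mathcal C^\infty$ satisfying MFCQ, with the following property. Every finite system of $\mathcal C^1$ constraints that describes $C$ globally and satisfies MFCQ throughout $C$ contains at least $nk/(45\log_2k)$ inequalities.*

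**Proof.** With $f$ as above, choose $\rho>\max_{|p|\le1}\{f(p)+|p|^2\}$ and let
$$C=\{(p,t)\mid f(p)+|p|^2+t^2\le\rho\}.$$
Over $B$, the local representations of $f$ give systems of $k$ inequalities. They satisfy MFCQ because $t\ne0$ at boundary points there. Outside the support of $f$, the set $C$ coincides with a ball.

A global system satisfying MFCQ has no equations, since $C$ has interior points. Let its inequalities be $G_i\le0$ for $i=1,\dots,N$, and put $t(p)=(\rho-|p|^2-f(p))^{1/2}$. The relatively closed sets $B_i=\{p\in B\mid G_i(p,t(p))=0\}$ cover $B$.

At $(p,t(p))$ an active gradient is a nonzero normal to the hypograph of the Lipschitz function $t(\cdot)$, so its last component is positive. Hence
$$V_i(x,z)=2t\,\frac{\nabla_zG_i}{\partial_tG_i}-2z,\qquad\text{evaluated at }t=t(x,z),$$
is continuous on $B_i$. Extend it continuously to $B$ by Tietze's theorem.

Suppose $f(x,\cdot)=\langle w,\cdot\rangle$ on an open set of points $z$ with $(x,z)\in B_i$. Differentiating the equation $G_i(x,z,t(x,z))=0$ in $z$ gives $V_i=w$ there. The proof of Theorem 3.1 now applies, with $B_i$ and $V_i$ in place of $\{f=F_i\}$ and $\nabla_zF_i$. $\square$

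**Remark:** The bound (3.1) exceeds $k$ only when $n>45\log_2k$. It counts the pieces of the outer function, not the dimension of the space on which that function is defined. We do not know whether the factor $\log k$ separating Theorem 3.1 from Proposition 2.3 can be removed.

## References

1. R. A. Poliquin and R. T. Rockafellar, "A calculus of epi-derivatives applicable to optimization," *Canadian J. Math.* **45** (1993), 879–896.
2. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.
3. A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, "Variational analysis of composite models with applications to continuous optimization," *Math. of Oper. Research* **47** (2022), 397–426.
4. A. S. Lewis, A. Nicolae and T. Tian, "Local geometry of feasible regions via smooth paths," arXiv:2408.06984.
5. P. Hartman, "On functions representable as a difference of convex functions," *Pacific J. Math.* **9** (1959), 707–713.
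6. S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.
7. L. Bröcker, "On basic semialgebraic sets," *Expositiones Math.* **9** (1991), 289–334.
8. C. Scheiderer, "Stability index of real varieties," *Inventiones Math.* **97** (1989), 467–483.
9. A. S. Schwarz, "The genus of a fiber space," *Amer. Math. Soc. Translations* (2) **55** (1966), 49–140.
10. S. Smale, "On the topology of algorithms, I," *J. Complexity* **3** (1987), 81–89.
11. E. Babson and D. N. Kozlov, "Complexes of graph homomorphisms," *Israel J. Math.* **152** (2006), 285–312.
12. A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.
13. C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*, Springer, 1972.
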